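# The Price of Submodularity in Secretary Problems Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under cardinality, matroid and knapsack constraints, replacing the linear objective of a secretary problem with a monotone submodular one changes the optimal competitive ratio by a constant factor at most. We show that this is false for general downward-closed constraints, and we determine the largest possible loss. For every $n\ge 2$ and $\delta\in(0,1/2]$ there is a constraint on $n$ secretaries, known in advance, under which linear objectives admit a $(1-\delta)$-competitive algorithm, while every algorithm for monotone submodular objectives has ratio $O(\log(1/\delta)/\log n)$. Together with an algorithm of Rubinstein and Singla, this shows that the worst-case gap between the two objectives is $\Theta(\log n)$. The hard objective is a sum of $T$ budget-additive functions on disjoint sets, and for such objectives we prove that the worst-case loss is exactly $T$. The same constraint shows that adding one partition matroid can make a nearly trivial linear secretary problem logarithmically hard. All ratios refer to algorithms with unlimited computation.

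## 1 Introduction

An employer in the classical secretary problem (CS) meets $n$ candidates in a random order and may hire one of them, deciding on each before meeting the next. The best candidate can be hired with probability $1/e$ [7]. In a constrained secretary problem the employer may hire any set from a downward-closed family $\mathcal I$. We write LS for this problem when the objective is linear, and SS when it is normalized, monotone and submodular.

Feldman, Naor and Schwartz [8] studied SS under partition matroid, cardinality and knapsack constraints, and tabulated their ratios next to the best ratios then known for LS. In all three rows the submodular ratio is roughly half of the linear one. Later work confirmed this pattern. Feldman and Zenklusen [11] proved that on any matroid an algorithm for LS yields an algorithm for SS at a constant loss. The worst-case ratios of the two problems are now known to be equal over matroids [1, 14], and of the same order over all downward-closed constraints [20, 22].

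Equality of worst cases does not say what happens on a given constraint. We ask whether the pattern is a general law: if a constraint has a good algorithm for LS, must it have a good algorithm for SS?

The answer is negative. There are constraints on which LS can be solved almost perfectly, while SS is, up to a constant, as hard as on any constraint of the same size. Thus, in general, an algorithm for linear objectives gives no asymptotic help with submodular ones.

The construction starts with a hard constraint whose secretaries are arranged in layers, and declares every whole layer feasible. A submodular objective can cap the value of each layer, so the new sets are of little use to it and the hardness remains. A linear objective cannot impose such a cap.

This makes one hard linear instance easy. The main task is to make *every* linear instance easy, including those that give positive weight only to a carefully chosen part of the hard instance. We do so by building the constraint from a list-recoverable code. Since a whole layer is feasible, its total weight is at most the optimum, and so only a short list of its secretaries can matter. The code ensures that few of the exponentially many basic feasible sets meet such a list substantially. A small sample then suffices to choose among these few.

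To state the results, call an algorithm $\alpha$-competitive if, for every objective in the relevant class, its expected value is at least $\alpha$ times the offline optimum. Let $\rho_{\rm lin}(\mathcal I)$ and $\rho_{\rm sub}(\mathcal I)$ be the suprema of the ratios achievable for LS and SS on $\mathcal I$. The *price of submodularity* of $\mathcal I$ is $\rho_{\rm lin}(\mathcal I)/\rho_{\rm sub}(\mathcal I)$.

### 1.1 Our Results

Throughout, the constraint is known in advance and running time is unrestricted. Our constraint is obtained by the probabilistic method, and our algorithm for it uses exhaustive search.

Our main result is that **the largest price of submodularity on $n$ secretaries is $\Theta(\log n)$** (Theorem 6.1). More precisely, for every $\delta\in(0,1/2]$ we give a constraint with $\rho_{\rm lin}\ge 1-\delta$ and $\rho_{\rm sub}=O(\log(1/\delta)/\log n)$. Table 1 compares it with previously studied constraints.

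The separation also holds in neighboring models. The algorithm for LS needs only a random sample, after which the order may be adversarial. It therefore gives a prophet inequality with ratio $1-\delta$ from one sample of each distribution (Corollary 4.5). The hardness for SS holds in random order, even when the objective is determined by i.i.d. bits with a known distribution.

Our second result is exact. The hard objective splits the secretaries into $T$ known parts, is linear on each part up to a quota, and adds the values of the parts. Such an objective can be reduced to a linear one at a loss of $T$, by serving one random part and ignoring the others. We show that **for every $T$, no reduction valid for all constraints loses less than $T$** (Theorem 6.2).

Our third result concerns linear objectives alone. Suppose that one of the three constraints of [8] is imposed on top of an arbitrary constraint. A cardinality or knapsack constraint costs only a constant factor, by a routine argument given in Appendix A. In contrast, **a partition matroid can cost a factor of $\Omega(\log n)$**, even when each of the two constraints alone has ratio $1-\delta$, for any fixed $\delta>0$ (Theorem 6.3).

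Table 1: Optimal ratios for linear and monotone submodular objectives. Each of the first four rows gives the worst case over a class of constraints.

| Constraint | LS | SS |
|---|---|---|
| Cardinality, large capacity | $1-o(1)$ [16] | $1-1/e\pm o(1)$ [1] |
| Matroid | $1/e$ [14] | $1/e$ [1] |
| Knapsack | $\Theta(1)$ [3] | $\Theta(1)$ [5, 8] |
| Downward-closed | $\Theta(1/\log n)$ [20, 22] | $\Theta(1/\log n)$ [20, 22] |
| This paper, fixed $\delta$ | at least $1-\delta$ | $\Theta(1/\log n)$ |

### 1.2 Related Work

Babaioff, Immorlica and Kleinberg [4] introduced LS on matroids and on general downward-closed families. For matroids, Singla [21] obtained a constant ratio and Huang [14] obtained the optimal $1/e$. The study of SS began with Bateni et al. [5] and Gupta et al. [12]. Their ratios were improved in [8] and by Kesselheim and Tönnis [15]. Abdi et al. [1] recently found the optimal ratios for matroids and for large cardinality constraints.

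The closest positive result is the reduction of Feldman and Zenklusen [11], which applies to matroids. Feldman, Svensson and Zenklusen [10] gave a framework for combining secretary algorithms for several matroids. When the input distribution is known, online contention resolution schemes handle both submodular objectives and intersections of constraints [6, 9, 19]. Our results show that the structural assumptions in these works cannot be replaced by a guarantee for linear objectives alone.

For arbitrary downward-closed constraints, Rubinstein [18] gave a polylogarithmic algorithm for LS. Rubinstein and Singla [20] obtained the ratio $\Omega(1/\log n)$ for all XOS objectives. Zhang [22] proved a matching impossibility for LS, improving the $O(\log\log n/\log n)$ bound of [4]. These hard constraints are already hard for linear objectives, so their bounds do not separate LS from SS.

Our construction builds on Zhang's, which in turn builds on [20]. The layers that encode growing prefixes of earlier words come from [22]. So does the method of Section 5, which follows the highest committed layer over short time slots. The new ingredients are the feasible layers and free hires, the use of list recovery (see, *e.g.*, [13]), the algorithm for all linear objectives, and the parameters giving the exact loss $T$.

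**Organization.** Section 2 fixes the model, and Section 3 defines the constraint. Section 4 gives the algorithm for LS, and Section 5 proves the hardness of SS. Section 6 derives the three results above.

## 2 Preliminaries

An instance has the following parts.

- A known set $\mathcal S$ of $n$ secretaries. As in [8], they receive independent uniform arrival times in $[0,1)$. This is equivalent to a uniformly random order.
- A known nonempty family $\mathcal I\subseteq 2^{\mathcal S}$ of *feasible* sets, closed under taking subsets.
- An objective $f:2^{\mathcal S}\to\mathbb R_{\ge0}$, which can be queried on sets of secretaries that have arrived.

The algorithm hires or rejects each secretary on arrival, and its hired set $R$ must remain feasible. We write $\mathrm{opt}=\max_{A\in\mathcal I}f(A)$ and $[m]=\{1,\dots,m\}$.

In LS the objective is $w(A)=\sum_{s\in A}w(s)$ for nonnegative weights $w$. In SS it satisfies $f(\varnothing)=0$, is monotone, and obeys $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. Given a partition $G_1,\dots,G_T$ of $\mathcal S$, a *quota function* is a function of the form
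$$f(A)=\sum_{t=1}^T\min\{q_t,\;w(A\cap G_t)\}$$
with $q_t\ge0$ and $w\ge0$. Every quota function is a valid objective for SS.

We use two tail bounds. If $X$ is a sum of independent variables, the $i$th of which lies in $[0,a_i]$, then Hoeffding's inequality gives
$$\Pr[X\ge \mathbb EX+\lambda],\ \Pr[X\le \mathbb EX-\lambda]\ \le\ \exp\Big(-2\lambda^2\Big/\sum_i a_i^2\Big).\tag{1}$$
If $X$ is a sum of independent indicators and $r$ is a positive integer, a union bound over sets of $r$ indicators gives
$$\Pr[X\ge r]\le(\mathbb EX)^r.\tag{2}$$

## 3 The Constraint $\mathcal I(k,T)$

Fix integers $k\ge16$ and $T\ge1$. Let $\varepsilon=1/k$ and $Q=k^{9T}$. For $t\in[T]$ define
$$r_t=k^{4t}Q,\qquad b_t=k^2r_t,\qquad c_t=kT\,b_t,\qquad d_t=k\,c_t.$$
In layer $t$, the number $r_t$ will bound accidental overlaps, $b_t$ will be the number of free hires, and $c_t$ will be the number of hires that fills the quota. Since $T\le k^T$, we have
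$$k^2T\le Q^{1/3},\qquad d_t\le Q^2,\qquad Q\ge2^{36}.\tag{3}$$

The set $\mathcal S$ is the disjoint union of $T$ *layers*
$$G_t=[d_t]\times[k]^T\times[Q]\times[Q^8].$$
A secretary $(i,m,j,\sigma)\in G_t$ has *index* $i$, *word* $m$, *post* $(i,m,j)$ and *tag* $\sigma$. Each layer has at most $Q^4$ posts. Hence $|G_t|\le Q^{12}$ and
$$|\mathcal S|\le Q^{13}=k^{117T}.$$

### 3.1 Keys and Blocks

A *key of depth* $u\in[T]$ is a collection $x=(x_{t,i})$, with one string $x_{t,i}\in[k]^{u-t}$ for each $t\le u$ and $i\in[d_t]$. The strings with $t=u$ are empty. For $v\le u$, the *truncation* $x|_v$ is the key of depth $v$ that keeps the first $v-t$ letters of $x_{t,i}$ for every $t\le v$ and $i\in[d_t]$.

The number of letters in a key of depth $u$ is
$$\sum_{j=1}^{u-1}j\,d_{u-j}\le d_u\sum_{j\ge1}jk^{-4j}\le 2d_uk^{-4}=2Tr_u.$$
Thus there are at most $k^{2Tr_u}\le Q^{r_u}$ keys of depth $u$.

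**Lemma 3.1.** *For every $u\in[T]$, one can assign to each key $x$ of depth $u$ a* block *$B(x)\subseteq G_u$, containing exactly one secretary of each post, so that the following hold.*

*(a) Distinct keys $x,y$ of depth $u$ satisfy $|B(x)\cap B(y)|<r_u$.*

*(b) For every $Y\subseteq G_u$ of size $Q^6$, fewer than $Q^6$ keys $x$ of depth $u$ satisfy $|B(x)\cap Y|\ge r_u$.*

*Proof.* Choose a tag independently and uniformly for each pair of a key and a post. Write $r=r_u$.

For $x\ne y$, the expected size of $B(x)\cap B(y)$ is at most $Q^4/Q^8$. By (2) and a union bound over pairs, (a) fails with probability at most $Q^{2r}Q^{-4r}<1/2$.

For fixed $Y$ and $x$, the size of $B(x)\cap Y$ is a sum of independent indicators, one per post, and has mean $Q^{-2}$. By (2) it reaches $r$ with probability at most $Q^{-2r}$. These events are independent for different keys. There are at most $Q^{12Q^6}$ choices of $Y$, and at most $Q^{rQ^6}$ sets of $Q^6$ keys. So (b) fails with probability at most $Q^{(12-r)Q^6}<1/2$. □

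We fix such blocks from now on.

### 3.2 Menus and Feasible Sets

The *menu* of a key $x$ of depth $u$ is
$$M(x)=\bigcup_{t=1}^{u}\big\{(i,m,j,\sigma)\in B(x|_t)\ :\ m\text{ begins with }x_{t,i}\big\}.$$
Passing to a deeper key opens a new layer and narrows the choice in all earlier layers. The next observation follows directly from the definition.

**Observation 3.2.** *Let $x$ have depth $u$, and let $t\le v\le u$. Then $M(x)\cap G_t$ is contained in both $B(x|_t)$ and $M(x|_v)$, and its size is $d_tQk^{T-(u-t)}$.*

A *pool* is either a menu or a whole layer. A set is feasible if it lies in one pool, apart from at most $b_t$ secretaries in each layer $t$:
$$\mathcal I(k,T)=\big\{A\subseteq\mathcal S:\ \text{for some pool }C,\ \ |(A\cap G_t)\setminus C|\le b_t\ \text{ for all }t\in[T]\big\}.$$
This family is downward-closed.

## 4 $(1-15\varepsilon)$-Competitive Algorithm for LS

Order each layer by decreasing weight, breaking ties by a fixed order. For a subset $X$ of a layer, let $\mathrm{top}_m(X)$ consist of its first $\min\{m,|X|\}$ members.

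The algorithm observes a sample $L$ and then commits to a pool. The *plan* of a pool $C$ is the set it would then try to hire:
$$P(C)=C\cup\bigcup_{t=1}^T\big\{s\in G_t\setminus C:\ \text{fewer than }(k-1)r_t\text{ members of }(L\cap G_t)\setminus C\text{ precede }s\big\}.$$

There are too many pools to compare all of them reliably on a sample, so the algorithm considers only some. A pool is *supported* if it is a layer, or if it is the menu of a key $x$, of depth $u$, with
$$|B(x)\cap \mathrm{top}_{Q^5}(L\cap G_u)|\ge r_u.$$

> **LS Algorithm$(k,T)$:**
> 1. Reject the secretaries arriving before time $\varepsilon$, and call this set $L$.
> 2. Choose a supported pool $\hat C$ maximizing $w(P(\hat C)\cap L)$.
> 3. When a later secretary $s\in G_t$ arrives, hire $s$ if either
>    (a) $s\in\hat C$, or
>    (b) $s\in P(\hat C)$ and fewer than $b_t$ members of $G_t\setminus\hat C$ have been hired.

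Step 2 uses only weights from $L$, and Step 3 uses these and $w(s)$. The hired set is always feasible.

**Theorem 4.1.** *The LS Algorithm is $(1-15\varepsilon)$-competitive for LS on $\mathcal I(k,T)$. This remains true if the secretaries outside $L$ arrive in an adversarial order.*

Fix the weights $w$, and assume $\mathrm{opt}>0$. The only randomness we use is that each secretary belongs to $L$ independently with probability $\varepsilon$.

### 4.1 Analysis of the Pools

Nothing in this subsection depends on $L$. Let $h_t=(1-2\varepsilon)b_t=k(k-2)r_t$. For a pool $C$ define
$$I^+(C)=C\cup\bigcup_t\mathrm{top}_{b_t}(G_t\setminus C),\qquad I^-(C)=C\cup\bigcup_t\mathrm{top}_{h_t}(G_t\setminus C).$$
Both sets are feasible, and $\mathrm{opt}=\max_C w(I^+(C))$. Let $H=\bigcup_t\mathrm{top}_{h_t}(G_t)$ be the set of *heavy* secretaries, and let $\theta_t$ be the largest weight in $G_t\setminus H$.

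**Observation 4.2.** *Every pool $C$ satisfies $H\subseteq I^-(C)\subseteq I^+(C)$ and $w(I^-(C))\ge w(I^+(C))-2\varepsilon\,\mathrm{opt}$. Moreover,*
$$\sum_t b_t\theta_t\le2\,\mathrm{opt}\qquad\text{and}\qquad\theta_t\le \frac{\mathrm{opt}}{k^2Q}.$$

*Proof.* A member of $\mathrm{top}_{h_t}(G_t)$ lies either in $C$ or in $\mathrm{top}_{h_t}(G_t\setminus C)$, which gives the first inclusion. The second holds because $h_t\le b_t$. The first $h_t$ members of $\mathrm{top}_{b_t}(G_t\setminus C)$ carry at least a $1-2\varepsilon$ fraction of its weight, which gives the bound on $w(I^-(C))$.

Finally, $\sum_t h_t\theta_t\le w(H)\le\mathrm{opt}$. The two displayed bounds follow from $h_t\ge b_t/2\ge k^2Q$. □

Call a key $x$ of depth $u$

- *listed* if $|B(x)\cap\mathrm{top}_{Q^6}(G_u)|\ge r_u$, and
- *strong* if $|B(x)\cap\mathrm{top}_{Q^5}(G_u)|\ge 2kr_u$.

Every strong key is listed. Let $\mathcal C$ consist of the layers and the menus of listed keys. By Lemma 3.1(b),
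$$|\mathcal C|\le TQ^6.\tag{4}$$
The next lemma finds a nearly optimal pool in this small family. It is here that we use the feasibility of whole layers.

**Lemma 4.3.** *There is a pool $C^*$, either a layer or the menu of a strong key, such that $w(I^+(C^*))\ge(1-5\varepsilon)\,\mathrm{opt}$.*

*Proof.* Take a pool $C$ with $w(I^+(C))=\mathrm{opt}$. If it is a layer we are done, so let $C=M(x)$ with $x$ of depth $u$. Let $v\le u$ be the largest depth for which $x|_v$ is strong, and put $C^*=M(x|_v)$. If there is no such depth, put $v=0$ and $C^*=G_1$. We remove secretaries from $I^+(C)$ in two steps.

First, in each layer $t$, remove the members of $C$ that lie outside $\mathrm{top}_{Q^5}(G_t)$. Since $G_t$ is feasible, each of them has weight at most $w(G_t)/Q^5\le\mathrm{opt}/Q^5$. A menu has at most $TQ^4$ members. The loss is therefore at most $(T/Q)\,\mathrm{opt}\le\varepsilon\,\mathrm{opt}$.

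Consider the members of $C$ that remain in layer $t$.

- If $t\le v$, they all belong to $C^*$ by Observation 3.2.
- If $v<t\le u$, they lie in $B(x|_t)\cap\mathrm{top}_{Q^5}(G_t)$. There are fewer than $2kr_t$ of them, because $x|_t$ is not strong.
- If $t>u$, there are none.

So the remaining set has at most $b_t+2kr_t$ members in $G_t\setminus C^*$.

Second, in each layer keep only the first $b_t$ of these members. A secretary removed in this step is preceded by at least $b_t$ others in its layer, so its weight is at most $\theta_t$. By Observation 4.2, the loss is at most
$$\sum_t2kr_t\theta_t=2\varepsilon\sum_tb_t\theta_t\le4\varepsilon\,\mathrm{opt}.$$
The resulting set has at most $b_t$ members in each $G_t\setminus C^*$. Its weight is therefore at most $w(I^+(C^*))$. □

### 4.2 Analysis of the Sample

The sampled weight of the heavy secretaries need not be concentrated. However, they will belong to every plan under comparison, and so they cancel. Accordingly, let $\bar w(X)=w(X\setminus H)$. Fix $C^*$ as in Lemma 4.3.

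**Lemma 4.4.** *With probability at least $1-\varepsilon$, all of the following hold.*

*(a) Every supported pool belongs to $\mathcal C$.*

*(b) The pool $C^*$ is supported.*

*(c) Every $C\in\mathcal C$ satisfies $I^-(C)\subseteq P(C)\subseteq I^+(C)$.*

*(d) For every $C\in\mathcal C$ and $X\in\{I^-(C),I^+(C)\}$, we have $|\bar w(X\cap L)-\varepsilon\bar w(X)|\le\varepsilon^2\,\mathrm{opt}$.*

*Proof.* We list events that imply the four statements, and bound their failure probabilities by (1).

(a) It suffices that, for each $t$, the sample contains at least $Q^5$ members of $\mathrm{top}_{Q^6}(G_t)$. Indeed, this gives $\mathrm{top}_{Q^5}(L\cap G_t)\subseteq\mathrm{top}_{Q^6}(G_t)$. The expected number of such members is $Q^6/k\ge2Q^5$. The failure probability for one layer is thus at most $\exp(-Q^6/(2k^2))$.

(b) A layer is always supported, so suppose $C^*=M(x)$ for a strong key $x$ of depth $u$. Fix $2kr_u$ members of $B(x)\cap\mathrm{top}_{Q^5}(G_u)$. Each of them, if sampled, lies in $\mathrm{top}_{Q^5}(L\cap G_u)$. The expected number sampled is $2r_u$, and fewer than $r_u$ are sampled with probability at most $\exp(-r_u/k)$.

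(c) Fix $C$ and $t$. If $C=G_t$, all three sets contain the whole layer. Otherwise $|G_t\setminus C|\ge b_t$, and the inclusions hold in layer $t$ provided that the sample contains

- fewer than $(k-1)r_t$ members of $\mathrm{top}_{h_t}(G_t\setminus C)$, and
- at least $(k-1)r_t$ members of $\mathrm{top}_{b_t}(G_t\setminus C)$.

The two counts have means $(k-2)r_t$ and $kr_t$. Each condition fails with probability at most $\exp(-2r_t^2/b_t)=\exp(-2r_t/k^2)$.

(d) The set $X$ is feasible, so Observation 4.2 gives $\sum_{s\in X\setminus H}w(s)^2\le\mathrm{opt}^2/(k^2Q)$. The stated bound fails with probability at most $2\exp(-2Q/k^2)$.

By (3), each of these probabilities is at most $2\exp(-Q^{2/3})$. By (4), the number of events is at most $T+1+(2T+2)TQ^6\le Q^7$. Since $Q\ge2^{36}$, the total failure probability is at most $2Q^7\exp(-Q^{2/3})\le1/Q\le\varepsilon$. □

### 4.3 Analysis of the Hired Set

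*Proof of Theorem 4.1.* Suppose the conclusions of Lemma 4.4 hold. By (a) and Lemma 4.3, both $\hat C$ and $C^*$ belong to $\mathcal C$. By (c), both of their plans contain $H$. By (b), the pool $C^*$ was a candidate in Step 2. Subtracting $w(H\cap L)$ from the two scores and using (c), we obtain
$$\bar w(I^+(\hat C)\cap L)\ge\bar w(P(\hat C)\cap L)\ge\bar w(P(C^*)\cap L)\ge\bar w(I^-(C^*)\cap L).$$
Apply (d) at both ends, divide by $\varepsilon$, and add $w(H)$. This gives
$$w(I^+(\hat C))\ge w(I^-(C^*))-2\varepsilon\,\mathrm{opt}.$$
Using Observation 4.2 for each of the two pools, and then Lemma 4.3,
$$w(P(\hat C))\ge w(I^-(\hat C))\ge w(I^+(C^*))-6\varepsilon\,\mathrm{opt}\ge(1-11\varepsilon)\,\mathrm{opt}.$$

Since $P(\hat C)\subseteq I^+(\hat C)$, the limit in Step 3(b) never rejects a member of the plan. The algorithm therefore hires exactly $P(\hat C)\setminus L$, whatever the order of arrival. By (d), the sampled part of the plan has weight at most
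$$w(H\cap L)+\bar w(I^+(\hat C)\cap L)\le w(H\cap L)+2\varepsilon\,\mathrm{opt}.$$
Hence $w(R)\ge(1-13\varepsilon)\,\mathrm{opt}-w(H\cap L)$ with probability at least $1-\varepsilon$. Finally, $w(R)\ge0$ always, and $\mathbb E[w(H\cap L)]\le\varepsilon\,\mathrm{opt}$. It follows that
$$\mathbb E[w(R)]\ge(1-\varepsilon)(1-13\varepsilon)\,\mathrm{opt}-\varepsilon\,\mathrm{opt}\ge(1-15\varepsilon)\,\mathrm{opt}.\qquad\square$$

The reduction of Azar, Kleinberg and Weinberg [2] now gives a prophet inequality.

**Corollary 4.5.** *Suppose the weights are independent and nonnegative, and one independent sample of each is given in advance. Under any arrival order, an online algorithm on $\mathcal I(k,T)$ obtains expected weight at least $(1-15\varepsilon)\,\mathbb E[\mathrm{opt}]$.*

*Proof.* Draw $L$ in advance. Use the given samples as the weights of its members, and reject these members when they arrive. Use the actual weights for all other secretaries. The resulting weight vector has the original distribution and is independent of $L$, so Theorem 4.1 applies to it. □

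## 5 $(1+14\varepsilon)/T$ Hardness for SS

Let each secretary be *active* independently with probability $p=k^{-(T+1)}/Q$. Define
$$f(A)=\sum_{t=1}^T\min\left\{1,\ \frac{|\{s\in A\cap G_t:\ s\text{ is active}\}|}{c_t}\right\}.\tag{5}$$
This is a quota function for the partition into layers. We tell the algorithm this distribution, and we reveal whether each secretary is active when it arrives. This information determines the answer to every permitted query.

**Theorem 5.1.** *For the random objective (5), every online algorithm on $\mathcal I(k,T)$ satisfies*
$$\mathbb E[f(R)]\le\frac{1+14\varepsilon}{T}\,\mathbb E[\mathrm{opt}].$$
*In particular, no algorithm for quota functions on $G_1,\dots,G_T$ has a ratio above $(1+14\varepsilon)/T$.*

### 5.1 Analysis of the Optimum

**Lemma 5.2.** $\mathbb E[\mathrm{opt}]\ge(1-\varepsilon)T$.

*Proof.* We visit the layers in increasing order and choose a word $m_{t,i}\in[k]^T$ for each index $i\in[d_t]$. When layer $t$ is reached, the words chosen earlier define a key $x^t$ of depth $t$. Its string at $(t',i)$ consists of the first $t-t'$ letters of $m_{t',i}$.

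For each $i\in[d_t]$, if $B(x^t)$ contains an active secretary of index $i$, select one and let $m_{t,i}$ be its word. Otherwise let $m_{t,i}$ be a fixed default word. Since $x^T|_t=x^t$, all selected secretaries lie in $M(x^T)$, and so they form a feasible set.

The key $x^t$ is independent of the activity in layer $t$. Its block contains $k^TQ$ secretaries of each index, and $k^TQp=\varepsilon$. The number $N_t$ of secretaries selected in layer $t$ is therefore binomial, with $d_t$ trials and success probability between $\varepsilon-\varepsilon^2/2$ and $\varepsilon$. Thus $(1-\varepsilon/2)c_t\le\mathbb EN_t\le c_t$ and $\mathrm{Var}[N_t]\le c_t$. Since $c_t\ge4k^2$,
$$\mathbb E[\min\{c_t,N_t\}]\ge\mathbb EN_t-\mathbb E|N_t-\mathbb EN_t|\ge(1-\varepsilon/2)c_t-\sqrt{c_t}\ge(1-\varepsilon)c_t.$$
Divide by $c_t$ and sum over $t$. □

### 5.2 Analysis of an Online Algorithm

By fixing its coins, we may assume that the algorithm is deterministic.

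Layer $u$ becomes *locked* when the algorithm has hired $3b_u$ of its members. Let $D_u$ be the set of these first $3b_u$ hires. A key $y$ of depth $u$ *fits* if $|D_u\setminus B(y)|\le b_u$. At most one key fits: the blocks of two such keys would share at least $b_u\ge r_u$ secretaries, contrary to Lemma 3.1(a).

Just before an arrival, let $u$ be the highest locked layer. The *current menu* is the menu of the key of depth $u$ that fits. It is empty if no layer is locked or no key fits. Let $Z_s$ indicate that $s$ belongs to the current menu just before it arrives, and let $X_s$ indicate that $s$ is active. Put
$$W=\sum_{t=1}^T\sum_{s\in G_t}\frac{Z_sX_s}{c_t},\qquad \bar W=\sum_{t=1}^T\sum_{s\in G_t}\frac{Z_s\,p}{c_t}.$$

**Lemma 5.3.** *Every execution satisfies $f(R)\le\max\{1,W\}+4\varepsilon$.*

*Proof.* Note that $\sum_tb_t/c_t=\varepsilon$. Take a pool witnessing the feasibility of the final set $R$. If this pool is a layer, then $f(R)\le1+\varepsilon$.

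Otherwise the pool is a menu $M(x)$. A layer beyond the depth of $x$ receives only free hires, so it is never locked. For every locked layer $u$, Observation 3.2 gives
$$D_u\setminus B(x|_u)\subseteq(R\cap G_u)\setminus M(x).$$
Hence $x|_u$ is the key that fits.

Consider a secretary $s\in M(x)\cap G_t$ that is hired after layer $t$ has been locked. The current menu is then $M(x|_u)$ for some $u\ge t$, and it contains $s$ by Observation 3.2. So every hire $s$ in layer $t$ has $Z_s=1$, except possibly the first $3b_t$ hires and at most $b_t$ hires outside $M(x)$. It follows that $f(R)\le W+4\varepsilon$. □

To bound $W$, we show that all menus arrive evenly over time. Divide $[0,1)$ into $kT$ equal *slots*. Call the arrival times *balanced* if, for every menu $M$, layer $t$ and slot, at most $(1+\varepsilon)|M\cap G_t|/(kT)$ members of $M\cap G_t$ arrive in that slot.

**Lemma 5.4.** *The arrival times are balanced with probability at least $1-1/Q$.*

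*Proof.* Fix $t$. A nonempty set $M(x)\cap G_t$ is determined by the depth of $x$, the key $x|_t$, and the $d_t$ strings $x_{t,i}$. The number of such sets is at most
$$T\cdot Q^{r_t}\cdot k^{Td_t}\le Q^{1+r_t+d_t/9}\le Q^{d_t}.$$
Each has size $N\ge d_tQ$ by Observation 3.2. A violation in a given slot requires a deviation of at least $N/(k^2T)\ge NQ^{-1/3}$ above the mean. By (1), its probability is at most
$$\exp(-2NQ^{-2/3})\le\exp(-2d_tQ^{1/3})\le Q^{-2d_t}.$$
A union bound over sets, slots and layers gives $kT^2Q^{-d_1}\le1/Q$. □

**Lemma 5.5.** *Conditioned on any balanced arrival times, $\mathbb E[\max\{1,W\}]\le1+7\varepsilon$.*

*Proof.* Give each secretary of $G_t$ *mass* $p/c_t$. By Observation 3.2, the menu of a key of depth $u$ has mass $k^{-(u-t)}$ in each layer $t\le u$. Its total mass is thus at most $1/(1-\varepsilon)\le1+2\varepsilon$.

A time interval of length $\lambda$ meets at most $kT\lambda+2$ slots. The mass of any one menu that arrives during this interval is therefore at most
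$$(1+2\varepsilon)(1+\varepsilon)\Big(\lambda+\frac{2}{kT}\Big).$$
The current menu changes only when the highest locked layer increases. So the times at which it is nonempty form at most $T$ disjoint intervals, on each of which it is constant. Summing over these intervals, every execution satisfies
$$\bar W\le(1+2\varepsilon)^2(1+\varepsilon)\le1+6\varepsilon.$$

With the arrival times fixed, $Z_s$ depends only on the activity of the secretaries arriving before $s$. The terms $Z_s(X_s-p)/c_t$, taken in order of arrival, are therefore martingale differences. Consequently,
$$\mathbb E[(W-\bar W)^2]\le\sum_t\sum_{s\in G_t}\frac{\mathbb E[Z_s]\,p}{c_t^2}\le\frac{\mathbb E[\bar W]}{c_1}\le\frac{2}{c_1}\le\varepsilon^2.$$
Hence $\mathbb E|W-\bar W|\le\varepsilon$. The lemma follows from $\max\{1,W\}\le1+6\varepsilon+|W-\bar W|$. □

*Proof of Theorem 5.1.* We always have $f(R)\le T$, so by Lemma 5.4 unbalanced arrival times contribute at most $T/Q\le\varepsilon$ to the expectation. Lemmas 5.3 and 5.5 then give $\mathbb E[f(R)]\le1+12\varepsilon$. Compare this with Lemma 5.2, and use $(1+12\varepsilon)/(1-\varepsilon)\le1+14\varepsilon$, which holds for $\varepsilon\le1/16$.

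For the last statement, an algorithm that is $\alpha$-competitive for every quota function satisfies $\mathbb E[f(R)]\ge\alpha\,\mathbb E[\mathrm{opt}]$ under our distribution. □

## 6 The Price of Submodularity

Rubinstein and Singla [20, Section 3] give an $\Omega(1/\log n)$-competitive secretary algorithm for every downward-closed constraint and every XOS objective, that is, every maximum of nonnegative linear functions. It uses value queries on arrived secretaries. Every normalized monotone submodular function is XOS [17], so
$$\rho_{\rm sub}(\mathcal I)=\Omega(1/\log n)\quad\text{for every constraint }\mathcal I\text{ on }n\ge2\text{ secretaries}.\tag{6}$$

**Theorem 6.1.** *For every $n\ge2$ and $\delta\in(0,1/2]$ there is a downward-closed constraint $\mathcal I$ on $n$ secretaries with*
$$\rho_{\rm lin}(\mathcal I)\ge1-\delta\qquad\text{and}\qquad\rho_{\rm sub}(\mathcal I)=O\!\left(\frac{\log(1/\delta)}{\log n}\right),$$
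*where the hidden constant is absolute. Consequently, the largest price of submodularity on $n$ secretaries is $\Theta(\log n)$.*

*Proof.* Let $k=\lceil16/\delta\rceil$ and $T=\lfloor\log n/(117\log k)\rfloor$. Note that $\log k=O(\log(1/\delta))$. If $T=0$, the bound on $\rho_{\rm sub}$ is trivial and we take $\mathcal I=2^{\mathcal S}$.

Otherwise $\mathcal I(k,T)$ has at most $n$ secretaries. Add secretaries that belong to no feasible set until there are exactly $n$; this changes neither ratio. Theorems 4.1 and 5.1 give $\rho_{\rm lin}\ge1-15/k\ge1-\delta$ and $\rho_{\rm sub}\le2/T$.

Taking $\delta=1/2$ gives a price of $\Omega(\log n)$. By (6), no constraint has a price above $O(\log n)$. □

For a constraint $\mathcal I$ with a known partition into $T$ parts, let $\rho_{\rm quota}(\mathcal I)$ be the optimal ratio for quota functions on that partition.

**Theorem 6.2.** *Every constraint with a known partition into $T$ parts satisfies $\rho_{\rm quota}\ge\rho_{\rm lin}/T$. For every $T\ge1$ and $\delta>0$, some such constraint satisfies $\rho_{\rm lin}\ge1-\delta$ and $\rho_{\rm quota}\le(1+\delta)/T$.*

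*Proof.* The second statement follows from Theorems 4.1 and 5.1 with $k\ge\max\{16,15/\delta\}$.

For the first, we may assume that $w(s)=f(\{s\})$, since lowering a weight that exceeds its quota to that quota does not change $f$. Choose $t\in[T]$ uniformly. Run an $\alpha$-competitive algorithm for LS, with weights $w$ on $G_t$ and zero elsewhere.

Let $V_t$ be the optimum of this linear instance, and let $Y\in[0,V_t]$ be the weight obtained. If $V_t>0$, concavity gives
$$\min\{q_t,Y\}\ge\frac{Y}{V_t}\min\{q_t,V_t\}.$$
So, given $t$, the expected value is at least $\alpha\min\{q_t,V_t\}$. This is also true when $V_t=0$. The claim follows because $\sum_t\min\{q_t,V_t\}\ge\mathrm{opt}$. □

Finally, the quotas can be moved from the objective into the constraint. Let $\mathcal M$ be the partition matroid that allows at most $c_t$ secretaries from each layer $G_t$.

**Theorem 6.3.** *The constraints $\mathcal I(k,T)$ and $\mathcal M$, on at most $k^{117T}$ secretaries, satisfy*
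$$\rho_{\rm lin}(\mathcal I(k,T))\ge1-15\varepsilon,\qquad\rho_{\rm lin}(\mathcal M)\ge1-\varepsilon,\qquad\rho_{\rm lin}(\mathcal I(k,T)\cap\mathcal M)\le\frac{1+14\varepsilon}{T}.$$

*Proof.* The first bound is Theorem 4.1. Kleinberg [16] gives a $(1-5/\sqrt c)$-competitive algorithm for hiring at most $c$ secretaries under a linear objective. Running it in each layer gives the second bound, since $c_t\ge25k^2$.

For the third, give $s\in G_t$ the weight $X_s/c_t$. These weights agree with the objective (5) on every set in $\mathcal M$. Moreover, every set has a subset in $\mathcal M$ with the same value under (5). Thus the linear optimum on $\mathcal I(k,T)\cap\mathcal M$ equals the optimum of (5) on $\mathcal I(k,T)$. An online algorithm for the former problem is also one for the latter, with the same value, so Theorem 5.1 applies. □

## A Adding a Knapsack Constraint

For comparison with Theorem 6.3, we show that a knapsack constraint, and hence a cardinality constraint, can be added to any constraint at a constant loss. The proof adapts the sample-and-threshold method used for the submodular knapsack secretary problem in [5, 8].

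**Theorem A.1.** *Let $\mathcal K$ be the family of sets of total cost at most $1$, for given nonnegative costs $\kappa(s)$. If LS on a downward-closed constraint $\mathcal I$ has an $\alpha$-competitive algorithm, then LS on $\mathcal I\cap\mathcal K$ has an $(\alpha/350)$-competitive algorithm.*

*Proof.* Treat the weight of a secretary as zero if it is infeasible on its own, and never hire a secretary of weight zero. Let $O$ be an optimal set in $\mathcal I\cap\mathcal K$, with weight $\mathrm{opt}>0$.

With probability $1/2$, run the algorithm for CS. If some weight is at least $\mathrm{opt}/64$, this branch contributes at least $\mathrm{opt}/(128e)\ge\mathrm{opt}/350$. We may therefore assume that all weights are smaller.

In the other branch, reject the set $L$ of secretaries arriving before time $1/2$. Let $V$ be the largest weight of a subset of $L$ that lies in $\mathcal I\cap\mathcal K$. Set $w'(s)=w(s)$ if $s\notin L$ and $w(s)\ge V\kappa(s)/8$, and set $w'(s)=0$ otherwise.

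Run the algorithm for $\mathcal I$ on the weights $w'$, presenting each member of $L$ at a fresh uniform time in $[1/2,1)$. Given $L$, these weights are fixed and the order is uniform. Hire each secretary that this algorithm accepts, provided that $w'(s)>0$ and the budget allows it.

The variable $w(O\cap L)$ has mean $\mathrm{opt}/2$ and variance at most $\mathrm{opt}^2/256$. By Chebyshev's inequality, it lies between $\mathrm{opt}/4$ and $3\,\mathrm{opt}/4$ with probability at least $15/16$. Fix such an $L$. Then $\mathrm{opt}/4\le V\le\mathrm{opt}$, and the optimum $V'$ of $w'$ on $\mathcal I$ satisfies
$$V'\ge w'(O)\ge w(O\setminus L)-V/8\ge\mathrm{opt}/8.$$

Let $Y\in[0,V']$ be the $w'$-weight accepted by the algorithm for $\mathcal I$, so that $\mathbb E[Y]\ge\alpha V'$. If the budget never prevents a hire, we obtain $Y$. Otherwise, the hired set together with one prevented hire has cost above $1$, and hence weight at least $V/8\ge\mathrm{opt}/32$. In that case we obtain at least $\mathrm{opt}/64$. Thus
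$$w(R)\ge\min\Big\{Y,\frac{\mathrm{opt}}{64}\Big\}\ge\frac{Y}{V'}\cdot\frac{\mathrm{opt}}{64}.$$
This branch therefore contributes at least $\frac12\cdot\frac{15}{16}\cdot\frac{\alpha}{64}\,\mathrm{opt}\ge\frac{\alpha}{350}\,\mathrm{opt}$. □
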